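# Critical points of unconstrained smoothed $\ell_q$ minimization: finiteness for vectors and an arithmetic dichotomy for matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Xu, and Yin observed that their iteratively reweighted least squares algorithms converge if the smoothed $\ell_q$ objective has finitely many critical points. We ask whether this hypothesis can fail. For vectors it cannot: for every $0<q<1$ and all data, the critical set is finite, with or without smoothing. Moreover, for any fixed data, all critical points are nondegenerate except at finitely many values of $q$. Consequently, the iteration converges under any convergent smoothing sequence and any errors tending to zero. For matrices the hypothesis can fail for every $q$, and what remains depends on the arithmetic of $q$. If $q$ is irrational, the critical points have only finitely many vectors of singular values. For every rational $q$, including $q=1/2$, we construct a problem with a curve of global minimizers along which one singular value sweeps out an interval.

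**Key words.** $\ell_q$ minimization, Schatten-$q$ quasi-norm, critical points, iteratively reweighted least squares, Ax–Schanuel theorem

**AMS subject classifications.** 90C26, 65K10, 14P10, 12H05

## 1. Introduction

A standard way to recover a sparse vector from linear measurements is to minimize

$$
L_q(\mathbf x,\epsilon)=\sum_{j=1}^N(x_j^2+\epsilon^2)^{q/2}+\frac1{2\lambda}\|A\mathbf x-\mathbf b\|_2^2, \tag{1.1}
$$

where $0<q<1$, $\lambda>0$, and $\epsilon\ge0$. The corresponding model for a low-rank matrix $X\in\mathbb R^{m\times n}$ and a linear operator $\mathcal A$ is

$$
\mathcal L_q(X,\epsilon)=\operatorname{tr}\big((X^\top X+\epsilon^2I)^{q/2}\big)+\frac1{2\lambda}\|\mathcal A(X)-\mathbf b\|_2^2. \tag{1.2}
$$

Building on [8, 12], Lai, Xu, and Yin [13] treat both models by iteratively reweighted least squares (IRLS). For $q<1$ they prove convergence of subsequences. In Remarks 2.2 and 3.1 of [13], they obtain convergence of the whole sequence, for a positive limiting $\epsilon$, by assuming that there are finitely many critical points. This paper determines whether that assumption is a restriction.

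Some related facts are known. For $\epsilon=0$, Chen, Xu, and Ye [7] show that (1.1) has finitely many local minimizers. Their result does not cover saddle points or $\epsilon>0$. Wang, Zeng, and Wang [15, Theorem 2.7] show that the limit set of a reweighted $\ell_1$ method is a point or a continuum, and they exclude the second case by assuming a nonsingular Hessian. A related assumption on Hessians underlies the avoidance of saddle points in [3]. Arguments based on Sard's theorem give nondegeneracy after a generic perturbation with many parameters; see, e.g., [6]. They say nothing about a prescribed matrix and a right-hand side generated by a sparse vector.

The Kurdyka–Łojasiewicz (KL) inequality gives convergence of descent methods, including variants of IRLS, without isolating the critical points [1, 17]. It does not decide their finiteness, and it requires quantitative control of computational errors.

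Finiteness questions of this kind are classical in mechanics and electrostatics. As in [10, 11], our proof for rational $q$ studies the complex solutions at infinity. For irrational or variable $q$ we use the differential algebra of Ax [2] and Rosenlicht [14], together with a dimension count of Bays, Kirby, and Wilkie [4].

**1.1. Contributions.** Our results require neither a restricted isometry property nor generic data.

For vectors, Theorem 2.1 shows that the critical set is always finite. Theorem 2.3 shows that, for any fixed data, it is nondegenerate for all but finitely many $q$. Theorem 2.5 deduces convergence of IRLS under errors that tend to zero arbitrarily slowly, as well as a linear rate in two exact regimes.

For matrices, Theorem 3.1 shows that the singular values of the critical points form a finite set for all data **if and only if $q$ is irrational**. The counterexamples for rational $q$ are semialgebraic. Thus they also show that convergence under vanishing errors cannot follow from the KL property alone.

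**1.2. Notation.** Throughout, $0<q<1$, $a=q/2$, and $\lambda>0$. The letters $c,C$ denote positive constants that may change. Matrices carry the Frobenius norm and inner product, and $\sigma(X)$ is the ordered vector of singular values.

Given an open interval with coordinate $t$, let $\mathbb M$ be the field of quotients of real analytic functions on it. A *derivation* is any $\mathbb R$-linear map $\delta:\mathbb M\to\mathbb M$ satisfying the product rule. One example is $\partial=d/dt$. Derivations form an $\mathbb M$-vector space closed under commutators. For a real subspace $E$, we write $E_{\mathbb M}$ and $E_{\mathbb C}$ for its spans over $\mathbb M$ and $\mathbb C$. Transcendence degree over $\mathbb R$ is denoted by $\operatorname{td}$.

**1.3. Organization.** Section 2 treats (1.1) and the convergence of IRLS. Section 3 treats (1.2).

## 2. Unconstrained $\ell_q$ minimization for vectors

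Let

$$
\mathbf y(\mathbf x)=\lambda^{-1}A^\top(\mathbf b-A\mathbf x),\qquad J(\mathbf x)=\{j:x_j^2+\epsilon^2>0\}.
$$

A point $\mathbf x$ is *critical* if

$$
y_j(\mathbf x)=qx_j(x_j^2+\epsilon^2)^{a-1},\qquad j\in J(\mathbf x). \tag{2.1}
$$

For $\epsilon>0$ this says that the gradient vanishes. For $\epsilon=0$ it is the usual first-order condition on the support. A critical point is *nondegenerate* if the Hessian in the variables indexed by $J(\mathbf x)$ is nonsingular or empty.

We use three published results. A set or function is called *definable* if it is given by a first-order formula involving real polynomials and the exponential function.

**(F1)** [9, 16] If a definable function $\pi:S\to\mathbb R$ has infinite image, then there is a real analytic curve $\gamma$ in $S$, defined on an open interval, with $\pi(\gamma(t))=t$. Also, a definable family of finite sets has bounded cardinalities.

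**(F2)** [14, Proposition 4] Let $c_1,\dots,c_k\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $h_1,\dots,h_k\in\mathbb M$ be nonzero. If $\sum_i c_i\,\delta h_i/h_i=0$ for every derivation $\delta$, then every $h_i$ is algebraic over $\mathbb R$, and hence constant.

**(F3)** [2, Theorem 3] If $k\ge1$ and the real analytic functions $h_1,\dots,h_k$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{td}\mathbb R(h_1,\dots,h_k,e^{h_1},\dots,e^{h_k})\ge k+1.$$

### 2.1. Finiteness of the critical set

**Theorem 2.1.** *For every $A$, $\mathbf b$, and $\epsilon\ge0$, the function $L_q(\cdot,\epsilon)$ has finitely many critical points. Their number is bounded in terms of $N$ alone. If $q/2=p/\nu$ with positive integers $p,\nu$, it is at most $(3\nu-2p)^N$.*

*Remark 2.1.* The bound is $10^N$ for $q=1/2$ and $7^N$ for $q=2/3$. Exponential growth is unavoidable, since a scalar problem can have three critical points and hence a diagonal problem can have $3^N$. The theorem fails for $q=1$ and $\epsilon=0$, where two equal columns of $A$ can produce a segment of minimizers.

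The following lemma handles irrational exponents, both here and in section 3. The first step of its proof is Ax's argument [2].

**Lemma 2.2.** *Let $a$ be irrational, let $f_1,\dots,f_n$ be positive real analytic functions on an interval, and put $g_i=f_i^a$. If*

$$
\sum_{i=1}^n g_i\Big(\frac{\delta g_i}{g_i}-a\frac{\delta f_i}{f_i}\Big)=0 \tag{2.2}
$$

*for every derivation $\delta$, then all $f_i$ are constant.*

*Proof.* Let $\Gamma$ be the group of $(\mathbf k,\mathbf l)\in\mathbb Z^{2n}$ for which $\prod_i f_i^{k_i}g_i^{l_i}$ is constant. The space $W=\Gamma^\perp\subset\mathbb R^{2n}$ has a rational basis. The vectors

$$
\tau(\delta)=\big((\delta f_i/f_i)_i,\ (\delta g_i/g_i)_i\big)
$$

form an $\mathbb M$-subspace $V\subset W_{\mathbb M}$. Put $P_z(\mathbf u,\mathbf v)=\mathbf v-z\mathbf u$ and $E=P_aW$.

We first show that

$$
P_aV=E_{\mathbb M}. \tag{2.3}
$$

We have $P_a\tau(\partial)=0$ and $\partial(\delta h/h)=\delta(\partial h/h)+[\partial,\delta]h/h$. Hence $\partial P_a\tau(\delta)=P_a\tau([\partial,\delta])$, so $P_aV$ is closed under differentiation. The derivative of a vector in its reduced echelon basis vanishes in all pivot positions and is therefore zero. Thus $P_aV$ has a basis of real vectors.

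To obtain (2.3), it now suffices to show that a real linear functional vanishing on $V$ vanishes on $W$. Write its coefficient vector as $\sum_i c_i\mathbf m_i$, with $\mathbf m_i\in\mathbb Z^{2n}$ and the $c_i$ linearly independent over $\mathbb Q$. By (F2), each $\mathbf m_i$ belongs to $\Gamma$, as required.

Equations (2.2) and (2.3) give $\sum_i g_ie_i=0$ for every $\mathbf e\in E$. Applying derivations to this identity yields

$$
\sum_i g_iv_ie_i=0\qquad\text{for all }(\mathbf u,\mathbf v)\in V,\ \mathbf e\in E. \tag{2.4}
$$

Next, let $d=\dim W-\dim E$ and $E_1=E\cap P_0W$. We claim that $\dim E_1\ge d$. Since $a$ is irrational, there is a complex number $a'\notin\{0,a\}$ such that $a\mapsto a'$ defines an isomorphism $\mathbb Q(a)\to\mathbb Q(a')$. Indeed, take another conjugate if $a$ is algebraic, and $a+1$ otherwise. Because $W$ has a rational basis, the kernel of $P_{a'}$ on $W_{\mathbb C}$ also has dimension $d$. For $(\mathbf u,a'\mathbf u)$ in this kernel,

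$$
\mathbf u=\frac{P_a(\mathbf u,a'\mathbf u)}{a'-a}=\frac{P_0(\mathbf u,a'\mathbf u)}{a'}\in(E_1)_{\mathbb C}.
$$

This proves the claim.

The form $\sum_i g_i(t)v_ie_i$ is positive definite on $E_1$ for each $t$, and $E_1\subset P_0W$. Therefore (2.4), with $\mathbf e$ ranging over a basis of $E_1$, imposes at least $d$ independent linear conditions on $W_{\mathbb M}$. Consequently,

$$
\dim V\le\dim W-d=\dim E=\dim P_aV.
$$

Thus $P_a$ is injective on $V$. Since $P_a\tau(\partial)=0$, we obtain $\tau(\partial)=0$. $\square$

*Proof of Theorem 2.1.* Suppose first that $a=p/\nu$. Every critical point belongs to the set $\mathcal V\subset\mathbb C^N$ defined by

$$
y_j(\mathbf x)^\nu(x_j^2+\epsilon^2)^{\nu-p}=q^\nu x_j^\nu,\qquad j=1,\dots,N. \tag{2.5}
$$

We claim that $\mathbf y$ is bounded on $\mathcal V$. Otherwise, take a sequence in $\mathcal V$ along which $\|\mathbf y\|\to\infty$. After passing to a subsequence, $|x_j|\to\infty$ for $j$ in some set $S$, while the other coordinates stay bounded. Since $q<1$, (2.5) gives

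$$
|y_j|=q|x_j|\,|x_j^2+\epsilon^2|^{a-1}\to0,\qquad j\in S.
$$

Let $A_S$ consist of the columns indexed by $S$. The residual $\mathbf r=\mathbf b-A\mathbf x$ then satisfies $A_S^\top\mathbf r\to0$. Because $A_S$ is real, the Hermitian orthogonal projection of $\mathbf r$ onto its range tends to zero. The complementary projection equals that of $\mathbf b-A_{S^c}\mathbf x_{S^c}$ and is bounded. Hence $\mathbf r$ and $\mathbf y$ are bounded, a contradiction.

By Chevalley's theorem, the image of a complex algebraic set under a polynomial is finite or cofinite in $\mathbb C$. Thus each $y_j$ takes finitely many values on $\mathcal V$. For a fixed value of $y_j$, (2.5) is a nontrivial polynomial equation in $x_j$, because $2(\nu-p)>\nu$. Hence $\mathcal V$ is finite. Each equation has degree at most $3\nu-2p$, so Bézout's inequality gives the stated bound.

Now let $a$ be irrational, and suppose that there are infinitely many critical points. By (F1), there is an analytic curve $\mathbf x(t)$ of critical points with one coordinate equal to $t$. Shrink the interval so that $J=J(\mathbf x(t))$ is constant. Put $f_j=x_j^2+\epsilon^2$ and $g_j=f_j^a$ for $j\in J$, and let $R=\|A\mathbf x-\mathbf b\|_2^2/(2\lambda)$. Since $R$ is polynomial in $\mathbf x$, (2.1) gives

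$$
\delta R=-\sum_{j\in J}y_j\,\delta x_j=-a\sum_{j\in J}g_j\frac{\delta f_j}{f_j}
$$

for every derivation. Taking $\delta=\partial$ shows that $R+\sum_j g_j$ is constant. Therefore $\delta R=-\sum_j\delta g_j$ for every $\delta$, and (2.2) holds. Lemma 2.2 makes the curve constant, a contradiction.

Finally, the critical sets form a definable family with parameters $A^\top A/\lambda$, $A^\top\mathbf b/\lambda$, $\epsilon$, and $q$. The uniform bound follows from (F1). $\square$

*Remark 2.2.* The proof for irrational $q$ also applies under the constraint $A\mathbf x=\mathbf b$, since then $A\,\delta\mathbf x=0$. The proof for rational $q$ uses the unconstrained form, in which the residual controls $\mathbf y$. We do not settle the smoothed constrained problem for rational $q$.

### 2.2. Nondegeneracy of the critical points

**Theorem 2.3.** *Fix $A$, $\mathbf b$, $\lambda$, and $\epsilon\ge0$. For all but finitely many $q\in(0,1)$, every critical point of $L_q(\cdot,\epsilon)$ is nondegenerate. The number of exceptional exponents is bounded in terms of $N$ alone.*

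The idea is that, along a curve of critical points, the exponent is transcendental over the coordinates. It can then be replaced formally by $q=2$, which turns the Hessian into a positive definite matrix. We need the following variant of the dimension count in [4].

**Lemma 2.4.** *Let $f_1,\dots,f_n$ be positive real analytic functions and $g_j(t)=f_j(t)^t$. Let $U$ be the $\mathbb Q$-span of the functions $\log f_j$, and let $r=\dim_{\mathbb Q}(U+\mathbb R)/\mathbb R$. Put $\chi=1$ if $U$ contains a nonzero constant, and $\chi=0$ otherwise. Then*

$$
\operatorname{td}\mathbb R(t,\mathbf f,\mathbf g)\ge r+\chi+1.
$$

*Proof.* Let $\bar U$ be the image of $U$ in the vector space $\mathbb M/\mathbb R(t)$, and let $l$ be the dimension of its $\mathbb R(t)$-span. Put $U_i=\bar U+t\bar U+\dots+t^i\bar U$. Multiplication by $t$ maps $U_i/U_{i-1}$ onto $U_{i+1}/U_i$, so

$$
(i+1)l\le\dim_{\mathbb Q}U_i\le\dim_{\mathbb Q}U_0+i\dim_{\mathbb Q}(U_1/U_0).
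$$

Letting $i\to\infty$ gives $\dim_{\mathbb Q}(U_1/U_0)\ge l$.

The space $(U+tU+\mathbb R)/(U+\mathbb R)$ maps onto $U_1/U_0$. If $\chi=1$, this map has a nonzero kernel. To see this, choose $h\in U\cap\mathbb R(t)$ with the largest order of growth at infinity. That order is nonnegative, so $th\notin U+\mathbb R$, whereas $th$ maps to zero. It follows that

$$
k:=\dim_{\mathbb Q}(U+tU+\mathbb R)/\mathbb R\ge r+l+\chi.
$$

Apply (F3) to a basis chosen among the functions $\log f_j$ and $t\log f_j$. It gives $\operatorname{td}\mathbb R(t,\mathbf f,\mathbf g,\log\mathbf f)\ge k+1$, which also holds trivially if $k=0$. Adjoining the logarithms to $\mathbb R(t,\mathbf f,\mathbf g)$ raises the transcendence degree by at most $l$. $\square$

*Proof of Theorem 2.3.* Suppose there are infinitely many exceptional exponents. By (F1), there is an analytic curve $\mathbf x(t)$ of degenerate critical points of $L_{2t}(\cdot,\epsilon)$. Shrink the interval so that each $x_j$ is identically zero or nowhere zero. For $j\in J=J(\mathbf x(t))$, put

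$$
f_j=x_j^2+\epsilon^2,\qquad g_j=f_j^t,\qquad w_j=2tg_j/f_j>0.
$$

The Hessian is

$$
H=\lambda^{-1}A_J^\top A_J+\operatorname{Diag}\Big[w_j\Big(1+2(t-1)\frac{x_j^2}{f_j}\Big)\Big]_{j\in J}. \tag{2.6}
$$

Use the notation of Lemma 2.4. All $x_j$ are algebraic over the field generated by $r$ of the functions $f_j$, so $\operatorname{td}\mathbb R(\mathbf x)\le r$. If $x_j\not\equiv0$, then $w_j=y_j/x_j\in\mathbb R(\mathbf x)$. If $x_j\equiv0$ and $j\in J$, then $w_j=w_0:=2t\epsilon^{2t-2}$.

If the latter case occurs and $\epsilon\ne1$, then $\chi=1$, and we set $F=\mathbb R(\mathbf x,w_0)$. Otherwise, set $F=\mathbb R(\mathbf x)$. In both cases $\operatorname{td}F\le r+\chi$, and each $w_j$ lies in $F$ or equals $2t$. Thus $F(t)$ contains all $f_j$ and $g_j$. By Lemma 2.4, $t$ is transcendental over $F$.

By (2.6), $\det H$ is a polynomial in $t$ with coefficients in $F$. Since it vanishes, all its coefficients vanish. Substitute $1$ for the indeterminate, leaving the elements of $F$ unchanged. The result is the determinant of $\lambda^{-1}A_J^\top A_J$ plus a diagonal matrix whose entries are $w_j$ or $2$. This matrix is positive definite at each point of the interval, a contradiction.

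The uniform bound again follows from (F1). $\square$

### 2.3. Convergence of the reweighted iteration

The IRLS step of [13] can be written as

$$
T(\mathbf x,\epsilon)=DA^\top(ADA^\top+q\lambda I)^{-1}\mathbf b,\qquad D=\operatorname{Diag}\big[(x_j^2+\epsilon^2)^{1-a}\big].
$$

This map is continuous, including at $\epsilon=0$. The smoothing rule in [13] is

$$
\epsilon_{k+1}=\min\{\epsilon_k,\ \alpha\, r(\mathbf x^{(k+1)})_{s+1}\}, \tag{2.7}
$$

where $0<\alpha<1$ and $r(\mathbf x)_{s+1}$ is the $(s+1)$th largest magnitude of an entry of $\mathbf x$.

**Theorem 2.5.** *Let $\mathbf x^{(0)}$ be arbitrary, and let*

$$
\mathbf x^{(k+1)}=T(\mathbf x^{(k)},\epsilon_k)+\mathbf e^{(k)},\qquad \epsilon_k>0,\quad \epsilon_k\to\epsilon_*\ge0,\quad \mathbf e^{(k)}\to0.
$$

(i) *The whole sequence converges to a critical point of $L_q(\cdot,\epsilon_*)$.*

(ii) *Suppose that $\mathbf e^{(k)}=0$, and that $\epsilon_k$ either is constant or follows (2.7) and tends to zero. Then the convergence is R-linear for all $q$ outside a finite set depending only on $A,\mathbf b,\lambda,\epsilon_*$.*

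Once Theorem 2.1 is available, part (i) follows from a standard Lyapunov argument; cf. [5].

*Proof.* The vector $T=T(\mathbf x,\epsilon)$ minimizes

$$
\frac q2\sum_{j\in J(\mathbf x)}\frac{z_j^2}{D_{jj}}+\frac1{2\lambda}\|A\mathbf z-\mathbf b\|_2^2
$$

over vectors $\mathbf z$ supported in $J(\mathbf x)$. Hence its fixed points are exactly the critical points. Comparison with $\mathbf z=\mathbf x$ and concavity of the power function give, as in [13, Lemma 2.4],

$$
L_q(\mathbf x,\epsilon)-L_q(T,\epsilon)\ge\frac q2\sum_{j\in J(\mathbf x)}\frac{(x_j-T_j)^2}{D_{jj}}. \tag{2.8}
$$

Comparison with $\mathbf z=0$ gives $\|T\|^2\le\|\mathbf b\|^2(\|\mathbf x\|^2+\epsilon^2)^{1-a}/(q\lambda)$. Thus $T$ grows sublinearly, and the iterates are bounded.

Write $L=L_q(\cdot,\epsilon_*)$, $L_k=L(\mathbf x^{(k)})$, and $\Delta(\mathbf x)=L(\mathbf x)-L(T(\mathbf x,\epsilon_*))$. The function $\Delta$ is continuous and nonnegative, and it vanishes exactly at critical points. Uniform continuity on bounded sets gives

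$$
\mathbf x^{(k+1)}=T(\mathbf x^{(k)},\epsilon_*)+o(1),\qquad L_{k+1}=L_k-\Delta(\mathbf x^{(k)})+o(1).
$$

If $L_k$ does not converge, choose a noncritical value $v$ strictly between its lower and upper limits. Infinitely often, $L_k\le v<L_{k+1}$. Along these indices, $\Delta(\mathbf x^{(k)})\to0$ and $L_k\to v$. This produces a critical point of value $v$, a contradiction.

Hence $L_k$ converges and $\Delta(\mathbf x^{(k)})\to0$. All cluster points are therefore critical, and $\mathbf x^{(k+1)}-\mathbf x^{(k)}\to0$. The cluster set is then connected. By Theorem 2.1, it consists of one point $\mathbf x^*$.

For (ii), Theorem 2.3 allows us to assume that $\mathbf x^*$ is nondegenerate. Let $J=J(\mathbf x^*)$, computed with $\epsilon_*$, and let $m_k=\max_{j\notin J}|x_j^{(k)}|$, with $m_k=0$ when $\epsilon_*>0$. If $\epsilon_*=0$, rule (2.7) forces $\#J\le s$, so $\epsilon_k\le m_k$ for $k\ge1$. The identity $qx_j^{(k+1)}=D_{jj}y_j(\mathbf x^{(k+1)})$ then gives $m_{k+1}\le Cm_k^{2-q}$. In either case, $m_k$ decays at least geometrically.

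We have

$$
\nabla L_q(\mathbf x^{(k)},\epsilon_k)=(qD^{-1}+\lambda^{-1}A^\top A)(\mathbf x^{(k)}-\mathbf x^{(k+1)}).
$$

The rows indexed by $J$ have bounded coefficients. The corresponding components of the left side differ by $O(m_k)$ from the gradient at $\mathbf x_J^{(k)}$ of the restriction of $L$ to $\mathbb R^J$. Nondegeneracy therefore gives, for large $k$,

$$
\|\mathbf x_J^{(k)}-\mathbf x_J^*\|\le C\big(\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|+m_k\big).
$$

The numbers $E_k=L_q(\mathbf x^{(k)},\epsilon_k)-L(\mathbf x^*)$ decrease to zero. By Taylor's formula and (2.8),

$$
E_k\le C\|\mathbf x_J^{(k)}-\mathbf x_J^*\|^2+Cm_k^q\le C(E_k-E_{k+1})+Cm_k^q.
$$

Thus $E_k$ decays geometrically. By (2.8), so do the step lengths. $\square$

## 3. Unconstrained $\ell_q$ minimization for matrices

In this section $\epsilon>0$. If $R$ denotes the least-squares term in (1.2), the critical points are the solutions of

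$$
qX(X^\top X+\epsilon^2I)^{a-1}+\nabla R(X)=0. \tag{3.1}
$$

The penalty is orthogonally invariant, so one may expect continua of critical points with rotating singular vectors. The substantive question is whether the singular values can move.

**Theorem 3.1.** *Let $0<q<1$, $\lambda>0$, and $\epsilon>0$.*

(i) *There is a $2\times2$ problem (1.2) whose global minimizers form a circle.*

(ii) *If $q$ is irrational, then for every $m,n,\mathcal A,\mathbf b$, the map $\sigma$ takes finitely many values on the critical set.*

(iii) *If $q$ is rational, there are $n$, an invertible $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^{n^2}$, a vector $\mathbf b$, and a continuous path $X(t)$, $0\le t\le\epsilon$, of global minimizers whose singular values consist of $t$ and $n-1$ numbers independent of $t$.*

*Remark 3.1.* For a fixed matrix size, the exponents for which some data violate the conclusion of (ii) form a definable set. It contains no irrational number, so it is finite by (F1). Thus each size admits only finitely many exceptional exponents, although every rational exponent is exceptional at some size.

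*Remark 3.2.* Appending unobserved rows and columns makes the example in (iii) underdetermined, with minimizers of small rank relative to their size. Indeed, singular value interlacing forces the appended entries to vanish at a minimizer. We do not claim that $\mathcal A$ can be taken to be an entry sampling operator.

Let $\mathcal T(X,\epsilon)$ be the matrix IRLS step of [13], namely the minimizer over $Z$ of $\frac q2\operatorname{tr}((X^\top X+\epsilon^2I)^{a-1}Z^\top Z)+R(Z)$.

**Corollary 3.2.** *The following statement holds for all data if and only if $q$ is irrational: whenever $\epsilon_k\to\epsilon>0$ and $X^{(k+1)}=\mathcal T(X^{(k)},\epsilon_k)+o(1)$, the sequence $\sigma(X^{(k)})$ converges.*

*Proof.* The objective is constant on analytic curves of critical points, so (F1) shows that it has finitely many critical values. Repeat the proof of Theorem 2.5(i), using concavity of $M\mapsto\operatorname{tr}M^a$ for the descent inequality. It shows that the iterates are bounded and that their cluster set is a connected set of critical points. For irrational $q$, Theorem 3.1(ii) makes $\sigma$ constant on this set.

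For rational $q$, every point of the path in Theorem 3.1(iii) is fixed by $\mathcal T(\cdot,\epsilon)$. Let $X^{(k)}$ traverse the path back and forth with steps tending to zero. $\square$

### 3.1. Irrational exponents

*Proof of Theorem 3.1(ii).* Otherwise, (F1) gives an analytic curve $X(t)$ of critical points with nonconstant singular values. By Rellich's theorem on analytic symmetric matrices,

$$
M:=X^\top X+\epsilon^2I=V\operatorname{Diag}(f_i)V^\top,
$$

with $V$ orthogonal and both $V$ and the $f_i$ analytic. Put $g_i=f_i^a$, and apply a derivation $\delta$ entrywise. Since $V^\top\delta V$ is skew-symmetric, $\delta f_i=(V^\top(\delta M)V)_{ii}$. Hence (3.1) gives

$$
a\sum_i g_i\frac{\delta f_i}{f_i}=a\operatorname{tr}(M^{a-1}\delta M)=q\langle XM^{a-1},\delta X\rangle=-\delta(R(X)).
$$

The objective $\sum_i g_i+R(X)$ is constant on the curve, so the right side equals $\sum_i\delta g_i$. Lemma 2.2 shows that all $f_i$ are constant, a contradiction. $\square$

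### 3.2. Rational exponents

Every strictly convex quadratic polynomial equals $\|\mathcal A(X)-\mathbf b\|^2/(2\lambda)$ up to a constant, for some invertible $\mathcal A$. It therefore suffices to construct such a polynomial, and by scaling we may take $\epsilon=1$. For square matrices, write

$$
\phi(\sigma)=(1+\sigma^2)^a,\qquad \Phi(X)=\sum_i\phi(\sigma_i(X)).
$$

The function $\Phi$ is additive over square diagonal blocks. In a singular value decomposition, $\nabla\Phi(U\Sigma V^\top)=U\phi'(\Sigma)V^\top$.

This gradient is globally Lipschitz. Indeed, it is the upper right block of $\phi'$ applied to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. The function $\phi'$ is Lipschitz, and a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.

Call a nonempty compact set $\mathcal C\subset\mathbb R^d$ *regular* if it is the common zero set of polynomials whose gradients are linearly independent on $\mathcal C$. By the implicit function theorem and compactness, the sum of their squares is at least $c\operatorname{dist}(\cdot,\mathcal C)^2$ on any given bounded set. Adjoining a coordinate by a polynomial equation preserves regularity if the new set is nonempty and compact, and the derivative in the new coordinate does not vanish on it.

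The first lemma encodes any regular set in the singular vectors of global minimizers. It holds for every $q$.

**Lemma 3.3.** *Let $\mathcal C$ be regular and let $\mathcal P$ be a finite set of polynomials. There are a compact set $\mathcal Z$ of square matrices with identical singular values, a map $\pi:\mathcal Z\to\mathcal C$ with a continuous right inverse, and a strictly convex quadratic $R_0$ such that:*

(a) *$\Phi+R_0$ vanishes on $\mathcal Z$ and is everywhere at least $c\operatorname{dist}(\cdot,\mathcal Z)^2$;*

(b) *for each $P\in\mathcal P$, the function $P\circ\pi$ is the restriction of an affine function.*

*Proof.* We have

$$
\phi'''(\sigma)=q(2-q)\sigma(1+\sigma^2)^{a-3}\big((1-q)\sigma^2-3\big).
$$

Thus, on $[0,\infty)$, $\phi''$ decreases from $q$ to a negative minimum and then increases to zero. Choose $0<\kappa<-\min\phi''$. The function $\phi'(\sigma)+\kappa\sigma$ is positive for $\sigma>0$, and it increases, decreases, and then increases to infinity.

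For $\mu$ strictly between its two local extreme values,

$$
\psi(\sigma)=\phi(\sigma)+\kappa\sigma^2/2-\mu\sigma
$$

has exactly two local minimizers $0<\sigma_-<\sigma_+$, both with $\psi''>0$. The difference of their values has opposite signs near the two ends of this range of $\mu$. Fix $\mu>0$ for which the values agree, and subtract their common value from $\psi$.

For $n_0\times n_0$ matrices, define

$$
G(Z)=\sum_i\psi(\sigma_i(Z))+\mu\Big(\sum_i\sigma_i(Z)-\operatorname{tr}Z\Big)+\big(\operatorname{tr}Z-\sigma_+-(n_0-1)\sigma_-\big)^2. \tag{3.2}
$$

Then $G-\Phi$ is a strictly convex quadratic. All three terms in (3.2) are nonnegative, and the second vanishes exactly on symmetric positive semidefinite matrices. Hence the zero set of $G$ is

$$
\mathcal O=\{Z(\mathbf v):=\sigma_-I+(\sigma_+-\sigma_-)\mathbf v\mathbf v^\top:\ \|\mathbf v\|=1\}.
$$

Near $\mathcal O$, use the polar decomposition $Z=OS$. The first term of (3.2) is at least $c\operatorname{dist}(S,\mathcal O)^2$. The second equals

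$$
\frac\mu2\operatorname{tr}\big((I-O)^\top(I-O)S\big)\ge c\|I-O\|^2.
$$

Thus $G\ge c\operatorname{dist}(\cdot,\mathcal O)^2$ near $\mathcal O$. Positivity and quadratic growth at infinity make this bound global.

Adjoin enough monomials as coordinates of $\mathcal C$, using equations $z_{\rm new}=z_iz_j$, and rewrite the given polynomials in these coordinates. We may then assume that $\mathcal P$ consists of affine functions and that the defining polynomials $P_i$ of $\mathcal C\subset\mathbb R^d$ have degree at most two. Regularity is preserved.

Choose $\eta>0$ with $\eta^2(1+\|\mathbf z\|^2)<1$ on $\mathcal C$, and put $n_0=d+2$. For $\mathbf v=(v_0,\mathbf v',v_{d+1})$, consider

$$
v_0^2=\eta^2,\qquad v_0^2P_i(\mathbf v'/v_0)=0,\qquad \|\mathbf v\|^2=1.
$$

These equations have the form $\mathbf v^\top B_l\mathbf v=\beta_l$. Their solution set $\mathcal C'$ consists of the vectors

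$$
\pm\Big(\eta,\ \eta\mathbf z,\ \pm\sqrt{1-\eta^2(1+\|\mathbf z\|^2)}\Big),\qquad \mathbf z\in\mathcal C.
$$

It is regular, since the Jacobian is block triangular with diagonal blocks of full row rank. Let $\mathcal Z=Z(\mathcal C')$ and $\pi(Z(\mathbf v))=v_0\mathbf v'/\eta^2$. The map $\pi$ is affine in $Z$, which proves (b). Choosing positive signs gives a continuous right inverse.

Finally, define $R_0$ by

$$
(\Phi+R_0)(Z)=G(Z)+\sum_l\Big(\Big\langle B_l,\frac{Z-\sigma_-I}{\sigma_+-\sigma_-}\Big\rangle-\beta_l\Big)^2.
$$

This expression vanishes on $\mathcal Z$. If it equals $\rho^2$ with $\rho\ge0$, then $\|Z-Z(\mathbf v)\|\le C\rho$ for some unit vector $\mathbf v$. Hence $|\mathbf v^\top B_l\mathbf v-\beta_l|\le C\rho$ for all $l$. Regularity gives $\operatorname{dist}(\mathbf v,\mathcal C')\le C\rho$, and (a) follows. $\square$

If $\Phi$ agrees to first order with a quadratic on a set, then the trapezoidal rule for $\Phi$ is exact between any two points of that set. Accordingly, put

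$$
\Theta(X,\hat X)=\Phi(\hat X)-\Phi(X)-\tfrac12\langle\nabla\Phi(X)+\nabla\Phi(\hat X),\hat X-X\rangle.
$$

The next lemma cancels the trapezoidal error of a moving singular value by rotating the singular vectors of other blocks. This is the only step that uses rationality.

**Lemma 3.4.** *Let $a=p/\nu$. There are a regular set $\mathcal C$ and square polynomial matrices $X_1(\mathbf z),Y_1(\mathbf z)$ such that*

$$
Y_1(\mathbf z)=\nabla\Phi(X_1(\mathbf z)),\qquad \Theta(X_1(\mathbf z),X_1(\hat{\mathbf z}))=0\qquad(\mathbf z,\hat{\mathbf z}\in\mathcal C).
$$

*Along a continuous path $\mathbf z(t)$ in $\mathcal C$, $0\le t\le1$, the singular values of $X_1$ consist of $t$ and a fixed list.*

*Proof.* Start with the regular set

$$
u^2+u_0^2=1,\qquad h^{2\nu}(1+u^2)=1.
$$

On this set, the functions

$$
g=\phi(u)=(1+u^2)h^{2\nu-2p},\qquad g^{-1}=h^{2p},\qquad y=\phi'(u)=quh^{2\nu-2p}
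$$

are polynomials in the coordinates. Use hats for values at a second point, and write $\Delta u=\hat u-u$, with similar notation for $g$ and $y$. Expanding both sides of $\hat g^\nu=(1+\hat u^2)^p$ about $(g,u)$ and multiplying by $g^{1-\nu}/\nu$ gives

$$
\Delta g-y\Delta u=S_1(\Delta u)^2+S_2(\Delta g)^2,
$$

where $S_1,S_2$ are polynomials in the two points. The error of the scalar block $(u)$ is therefore

$$
\theta(\mathbf z,\hat{\mathbf z})=\Delta g-y\Delta u-\tfrac12\Delta y\Delta u=\alpha_1\beta_1+\alpha_2\beta_2, \tag{3.3}
$$

where

$$
\alpha_1=S_1\Delta u-\tfrac12\Delta y,\qquad \beta_1=\Delta u,\qquad \alpha_2=S_2\Delta g,\qquad \beta_2=\Delta g.
$$

These four polynomials vanish when $\hat{\mathbf z}=\mathbf z$. Also, $\theta$ is antisymmetric on the set.

Each of the four polynomials can be written as $\boldsymbol\xi(\mathbf z)\cdot\boldsymbol\zeta(\hat{\mathbf z})$ with polynomial vectors $\boldsymbol\xi,\boldsymbol\zeta$. Pad all these vectors to a common length. Put $\gamma=2\phi'(1)-\phi'(2)$, which is positive because $\phi'(\sigma)/\sigma$ is strictly decreasing. Choose an integer $M$ so large that $\eta=(M\gamma)^{-1/4}$ makes every $\eta\boldsymbol\xi$ and $\eta\boldsymbol\zeta$ have norm less than one on the set.

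For each pair, adjoin coordinates $\rho,\tilde\rho$ satisfying

$$
\rho^2=1-\eta^2\|\boldsymbol\xi\|^2,\qquad \tilde\rho^2=1-\eta^2\|\boldsymbol\zeta\|^2.
$$

Let $\mathcal C$ be the resulting regular set. The vectors $(\eta\boldsymbol\xi,\rho,0)$ and $(\eta\boldsymbol\zeta,0,\tilde\rho)$ are polynomial unit vectors on $\mathcal C$. In this way we obtain unit vectors $\mathbf v_i,\mathbf w_i,\mathbf p_i,\mathbf r_i$, for $i=1,2$, with

$$
\mathbf v_i\cdot\hat{\mathbf w}_i=\eta^2\alpha_i(\mathbf z,\hat{\mathbf z}),\qquad \mathbf p_i\cdot\hat{\mathbf r}_i=\eta^2\beta_i(\mathbf z,\hat{\mathbf z}).
$$

Taking $\hat{\mathbf z}=\mathbf z$ gives $\mathbf v_i\perp\mathbf w_i$ and $\mathbf p_i\perp\mathbf r_i$. Hence

$$
B_i=\mathbf v_i\mathbf p_i^\top+2\mathbf w_i\mathbf r_i^\top
$$

has singular values $2,1,0,\dots,0$, and

$$
\nabla\Phi(B_i)=\phi'(1)\mathbf v_i\mathbf p_i^\top+\phi'(2)\mathbf w_i\mathbf r_i^\top
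$$

is polynomial on $\mathcal C$. Since $\Phi(B_i)$ and $\langle\nabla\Phi(B_i),B_i\rangle$ are constant,

$$
\begin{aligned}
\Theta(B_i,\hat B_i)&=-\tfrac12\big(\langle\nabla\Phi(B_i),\hat B_i\rangle-\langle\nabla\Phi(\hat B_i),B_i\rangle\big)\\
&=-\tfrac12\gamma\eta^4\big((\alpha_i\beta_i)(\mathbf z,\hat{\mathbf z})-(\alpha_i\beta_i)(\hat{\mathbf z},\mathbf z)\big).
\end{aligned}
$$

Let $X_1$ be block diagonal, with the block $(u)$ and $M$ copies of each $B_i$. By (3.3) and $M\gamma\eta^4=1$, its error is

$$
\theta(\mathbf z,\hat{\mathbf z})-\tfrac12\big(\theta(\mathbf z,\hat{\mathbf z})-\theta(\hat{\mathbf z},\mathbf z)\big)=0.
$$

For the path, take $u=t$ and choose nonnegative roots for all other coordinates. $\square$

*Proof of Theorem 3.1(i) and (iii).* Part (i) is given by (3.2) with $n_0=2$.

For (iii), apply Lemma 3.3 to the set in Lemma 3.4, with $\mathcal P$ consisting of the entries of $X_1$ and $Y_1$. We can then regard $X_1,Y_1$ as affine maps on the affine hull $\mathcal H$ of $\mathcal Z$. Denote their linear parts by $\dot X,\dot Y$. Fix $Z_0\in\mathcal Z$, and define a quadratic on $\mathcal H$ by

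$$
R_1(Z_0+K)=\Phi(X_1(Z_0))+\langle Y_1(Z_0),\dot XK\rangle+\tfrac12\langle\dot YK,\dot XK\rangle.
$$

Lemma 3.4, applied with one point equal to $Z_0$, shows that $\Phi\circ X_1=R_1$ on $\mathcal Z$. Applied to $Z_0+K$ and $Z_0+\hat K$ in $\mathcal Z$, it then gives

$$
\langle\dot YK,\dot X\hat K\rangle=\langle\dot Y\hat K,\dot XK\rangle.
$$

By bilinearity, this holds for all directions in $\mathcal H$. Thus the derivative of $R_1$ at $Z$ in the direction $\hat K$ is $\langle Y_1(Z),\dot X\hat K\rangle$. Consequently, $\Phi\circ X_1-R_1$ and its gradient along $\mathcal H$ vanish on $\mathcal Z$. Since this gradient is Lipschitz,

$$
\Phi(X_1(Z))-R_1(Z)\ge-Cd(Z)^2,\qquad d(Z):=\operatorname{dist}(Z,\mathcal Z),\quad Z\in\mathcal H.
$$

Let $\mathcal B(Z)=\operatorname{Diag}(X_1(Z),Z,\dots,Z)$ contain $M'$ copies of $Z$, and put $R_2=M'R_0-R_1$. For large $M'$, the quadratic $R_2$ is strictly convex on $\mathcal H$, and Lemma 3.3(a) gives

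$$
\Phi(\mathcal B(Z))+R_2(Z)\ge d(Z)^2, \tag{3.4}
$$

with equality on $\mathcal Z$.

It remains to extend $R_2$ to all matrices of the size of $\mathcal B(Z)$. Since $\nabla\Phi=-\nabla R_0$ on $\mathcal Z$, the affine map

$$
\mathcal Y(Z)=\operatorname{Diag}(Y_1(Z),-\nabla R_0(Z),\dots,-\nabla R_0(Z))
$$

agrees with $\nabla\Phi(\mathcal B(Z))$ on $\mathcal Z$. Hence the two differ by at most $Cd(Z)$ on $\mathcal H$.

Every matrix has a unique decomposition $X=\mathcal B(Z)+H$, where $Z\in\mathcal H$ and $H$ is orthogonal to the directions of $\mathcal B(\mathcal H)$. Both $Z$ and $H$ are affine in $X$. Set

$$
R(X)=R_2(Z)-\langle\mathcal Y(Z),H\rangle+\Lambda\|H\|^2.
$$

For large $\Lambda$, this quadratic is strictly convex. By (3.4) and the Lipschitz continuity of $\nabla\Phi$,

$$
\Phi(X)+R(X)\ge d(Z)^2-Cd(Z)\|H\|+(\Lambda-C)\|H\|^2\ge\tfrac12\big(d(Z)^2+\|H\|^2\big),
$$

after increasing $\Lambda$ if necessary. The left side vanishes on $\mathcal B(\mathcal Z)$, which is therefore exactly the set of global minimizers.

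Lift the path in Lemma 3.4 to $\mathcal Z$ by the right inverse of $\pi$, and apply $\mathcal B$. All matrices in $\mathcal Z$ have the same singular values, so the resulting path has the required properties. $\square$
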